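\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Distance Theorem for Bicluster Editing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the Bicluster Graph Editing Problem (BGEP). A theorem of
Pinheiro, Martins, Protti, Ochi, Simonetti and Subramanian says that two
vertices at distance at least four in the input graph are separated by some
optimal solution. We prove it in a few lines, using one local move and the fact
that two majorities of a set intersect. The proof gives more: a single optimal
solution separates all such pairs, which is the form needed for preprocessing.
We also give a short correctness proof for the iterative method that the same
authors proposed for the Manufacturing Cell Formation Problem (MCFP).
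\end{abstract}

\end{frontmatter}

\section{Introduction}

An instance of the Bicluster Graph Editing Problem (BGEP) is a finite bipartite
graph $G=(U,V,E)$. A \emph{solution} is a bipartite graph $H=(U,V,F)$ whose
connected components, called \emph{biclusters}, are complete bipartite graphs
or single vertices. Its \emph{cost} is $|E\setminus F|+|F\setminus E|$, the
number of deleted edges plus the number of added edges. A solution of minimum
cost is \emph{optimal}.

For example, a path on four vertices has four optimal solutions: we may delete
any one of its three edges, or add the edge that joins its ends. Our argument
depends on breaking such ties in favor of fewer edges.

Amit~\cite{Amit} showed that the BGEP is $\mathcal{NP}$-hard and gave an integer
programming model for it. Kernels and parameterized algorithms are due to
Protti et al.~\cite{Protti}, Guo et al.~\cite{Guo} and Lafond~\cite{Lafond},
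among others. Pinheiro et al.~\cite{Pinheiro} designed a Branch-and-Cut method
and related the BGEP to the Manufacturing Cell Formation Problem (MCFP). Their
main structural result \cite[Theorem~1]{Pinheiro} is the \emph{distance
theorem}: for any two vertices at distance at least four in $G$, some optimal
solution puts them in different biclusters. Bastos et al.~\cite{Bastos} have an
analogous rule for editing a graph into disjoint cliques.

The proof in \cite{Pinheiro} is the only earlier proof of the distance theorem
that we know of. After setting aside disconnected pairs, it distinguishes three
configurations and rearranges the solution differently in each. It compares six
cost expressions, of up to fifteen terms, built from the first and second
neighborhoods of the two vertices and a path between them. We replace these by
one move, which isolates a vertex, and one cost difference, which has two terms.

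The ingredients are familiar. Isolating a vertex is a standard move in
correlation clustering; Cohen-Addad et al.~\cite{CohenAddad}, for instance, use
it to bound the size of a cluster. It also occurs in Case~1b of the proof in
\cite{Pinheiro}. Our tie-breaking rule amounts to taking an optimal solution
with the most deletions, a device used by Lafond~\cite[Lemma~6]{Lafond} for a
branching algorithm. We claim no novelty for these devices or for the local
property $(*)$ that they yield below. Intersecting two majorities is the
classical way to show that a graph of large minimum degree has diameter at most
two. Our contribution is the observation that these steps give the whole
distance theorem. No result from the cited works is assumed in the proof.

The note is organized as follows. In Section~\ref{sec:bgep} we prove the distance
theorem for all pairs simultaneously, deduce that the preprocessing procedure of
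\cite{Pinheiro} is valid, and show that the statement is tight.
Section~\ref{sec:mcfp} is independent of Section~\ref{sec:bgep} and treats the
iterative method for the MCFP, which is the subject of the one other theorem in
\cite{Pinheiro}. We conclude in Section~\ref{sec:conclusions}.

\section{Vertex Distances in the BGEP}\label{sec:bgep}

We write $d(a,b)$ for the distance between $a$ and $b$ in the input graph $G$,
with $d(a,b)=\infty$ if no path joins them.

\subsection{The Distance Theorem}

\begin{theorem}\label{thm:distance}
Every bipartite graph $G$ has an optimal solution in which any two vertices
$a,b$ with $d(a,b)\geq 4$ lie in different biclusters.
\end{theorem}

\begin{proof}
Among the optimal solutions, choose $H$ with the fewest edges. We claim:
\begin{itemize}
\item[$(*)$] If $v$ is not isolated in $H$, then more than half of its neighbors
in $H$ are also its neighbors in $G$.
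\end{itemize}
Indeed, suppose that $k$ of the edges of $H$ at $v$ belong to $G$ and $\ell$ do
not. Removing all of them from $H$ gives another solution, because a complete
bipartite graph minus a vertex is complete bipartite or edgeless. The new
solution has fewer edges than $H$, so it is not optimal. The cost has changed by
$k-\ell$, and therefore $k>\ell$.

Now let $a\neq b$ lie in the same bicluster of $H$. We show that $d(a,b)\leq 3$.
If they are in the same part, they have the same nonempty neighborhood in $H$.
By $(*)$, each is adjacent in $G$ to more than half of this set. Hence they have
a common neighbor in $G$, and $d(a,b)\leq 2$. If they are in different parts,
$(*)$ gives a vertex $c$ adjacent to $b$ in both $H$ and $G$. This vertex is in
the same bicluster and the same part as $a$ (possibly $c=a$), so
$d(a,b)\leq d(a,c)+1\leq 3$.
\end{proof}

Applying Theorem~\ref{thm:distance} to one given pair $a,b$, at finite or
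infinite distance, gives exactly \cite[Theorem~1]{Pinheiro}.

\subsection{Preprocessing Procedure}

Amit's model describes a solution by binary variables $y_{ij}=y_{ji}$, one for
each $i\in U$ and $j\in V$, where $y_{ij}=1$ means that $ij$ is an edge of the
solution. For every pair with $d(a,b)\geq 4$, the procedure of \cite{Pinheiro}
imposes
\begin{align}
y_{ab}&=0
  &&\text{if $a$ and $b$ are in different parts,}\label{eq:fix}\\
y_{ac}+y_{bc}&\leq 1
  &&\text{for each $c$ in the other part, if $a$ and $b$ are in the same part.}
  \label{eq:cut}
\end{align}
These constraints are imposed together, so it is not enough to have a separate
optimal solution for each pair. The solution in Theorem~\ref{thm:distance}
satisfies all of them, since a violation of \eqref{eq:fix} or \eqref{eq:cut}
would put $a$ and $b$ in one bicluster. Thus the procedure preserves the optimal
value.

\subsection{Tight Instances for the BGEP}

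The threshold four cannot be lowered. Let $G$ be $K_{3,3}$ minus an edge $ab$, so
that $d(a,b)=3$. The graph $G$ is connected and not complete bipartite, and this
remains true after any one edge is deleted. Hence adding $ab$ gives the only
solution of cost at most one, and it keeps $a$ and $b$ together.

Nor does the conclusion hold for every optimal solution. Let $U=\{a,b,c,c'\}$ and
$V=\{x,y\}$, and let $G$ have all edges between $U$ and $V$ except $ay$ and $bx$.
Then $d(a,b)=4$. A solution has no induced path on four vertices, so it must edit
a pair within each of the induced paths $axcy$ and $byc'x$. These paths share no
vertex of $U$, so at least two edits are needed. Adding $ay$ and $bx$ is
therefore optimal, and it puts $a$ and $b$ in one bicluster.

\section{Exact Algorithm for Manufacturing Cell Formation}\label{sec:mcfp}

In graph terms, the MCFP takes $U$ to be the products and $V$ the machines, with
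an edge whenever a product needs a machine. The cells are the biclusters of a
solution. We fix a nonempty family of \emph{feasible} solutions, such as all
solutions or those meeting given bounds on cell sizes. Let $m=|E|\geq 1$. A
solution of cost $\lambda$ with $\delta$ deletions has $\lambda-\delta$
additions, so its \emph{grouping efficacy}, the quantity to be maximized, is
\[
\mu(\delta,\lambda)=\frac{m-\delta}{m-\delta+\lambda}.
\]

The iterative method of \cite{Pinheiro} begins by recording a feasible solution
of minimum cost $\lambda_0$. For $\lambda=\lambda_0,\lambda_0+1,\dots$, it then
performs the following round.
\begin{enumerate}
\item Consider the feasible solutions of cost $\lambda$ that have fewer deletions
than every recorded solution. If there are any, record one with the fewest
deletions.
\item If the best recorded efficacy is at least $m/(m+\lambda)$, or if
$\lambda=|U||V|$, return a recorded solution of best efficacy.
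\end{enumerate}
This description settles some details of the pseudocode in
\cite[Algorithm~2]{Pinheiro}. We hold $\lambda_0$ fixed, whereas the pseudocode
reuses its variables for the best solution so far. We also allow a round to
record nothing, and we stop at the largest possible cost. With this reading, the
next statement is \cite[Theorem~4]{Pinheiro}. The upper bound $m/(m+\lambda)$ is
theirs.

\begin{theorem}\label{thm:mcfp}
The iterative method returns a feasible solution of maximum grouping efficacy.
\end{theorem}

\begin{proof}
If $\delta'\leq\delta$ and $\lambda'\leq\lambda$, then
$\mu(\delta',\lambda')\geq\mu(\delta,\lambda)$, because clearing the positive
denominators gives $(m-\delta')\lambda\geq(m-\delta)\lambda'$. Suppose that the
method stops in round $L$, and take any feasible solution, of cost $\lambda$ and
with $\delta$ deletions. If $\lambda\leq L$, then by the end of round $\lambda$
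the method has recorded a solution of cost at most $\lambda$ with at most
$\delta$ deletions, and that solution is at least as good. If $\lambda>L$, then
$L<|U||V|$, so the returned efficacy is at least
$m/(m+L)=\mu(0,L)\geq\mu(\delta,\lambda)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In an optimal solution of the BGEP with the fewest edges, every non-isolated
vertex is adjacent in the input graph to a majority of the opposite side of its
bicluster. The distance theorem follows at once, for all distant pairs together,
and with it the validity of the preprocessing procedure. The argument uses the
freedom to make a vertex into a bicluster by itself. Like the original theorem,
it concerns the BGEP without lower bounds on the size of a bicluster.

\end{document}
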